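# A short proof of the null distribution of categorical distance correlation under general encodings, with an application to feature screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2026) showed that, under independence, $n$ times the bias-corrected squared distance correlation of two encoded categorical variables converges to a finite weighted sum of centered chi-squared variables. We prove this theorem from the multivariate central limit theorem and the diagonalization of a symmetric matrix. The main step is to choose a square root of the multinomial covariance matrix that also diagonalizes the distance matrix. No limit theory for degenerate $U$-statistics and no kernel embedding is needed, and the distances may be any symmetric dissimilarities. We also correct the asymptotic variance under fixed alternatives, and give a short proof of the sure screening property that places no bound on the number of categories.

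## 1 Introduction

Many questions in survey research and medicine reduce to testing independence in a contingency table. When the table is sparse, the distance covariance of Székely et al. (2007) is a useful alternative to Pearson's statistic. For nominal variables, Zhang (2019) and Berrett & Samworth (2021) built permutation tests on its maximum likelihood estimate (MLE) and its unbiased estimate, respectively. The corresponding null limits were found by Castro-Prado et al. (2024) and Zhang (2025). Zhang (2026) then allowed arbitrary encodings, so that ordinal variables are covered too. The main distributional result of that paper, its Theorem 1, expresses the null limit for an $I\times J$ table through the eigenvalues of an $I\times I$ and a $J\times J$ matrix.

The existing proof starts from the general limit theorem for kernel statistics of Zhang et al. (2018). It reduces two $n\times n$ sample distance matrices through their block structure, passes to the limit in their spectra, and applies a rank result of Shen et al. (2022). Related general limit theorems appear in Bergsma (2006), Lyons (2013) and Edelmann (2026). These are infinite-dimensional results, expressed through the spectra of integral operators.

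In this paper, we give a complete proof that involves only matrices of the size of the table. The closest precedent is the one-hot result of Castro-Prado et al. (2024) for the MLE, and we share with it the classical idea behind Pearson's test, that of a quadratic form in an asymptotically normal table. A similar calculation gives the null limit of the RV coefficient (Cléroux & Ducharme, 1989). Distance covariance can be brought into that form by feature maps (Edelmann & Goeman, 2022), once the distances are known to be of negative type. Our simplification is to factor the covariance matrix, which is always positive semidefinite, instead of the distance matrix. One such factorization gives the Gaussian limit, the weights, the centering and the normalizing constant.

Section 2 sets up the notation and states the results, numbering the three theorems as in Zhang (2026). Section 3 compares the arguments. All proofs are in the Appendix, where Sections 4.1–4.3 contain the entire proof of Theorem 1.

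## 2 Methods

### 2.1 Encodings and distance matrices

Let $X\in\{1,\dots,I\}$ and $Y\in\{1,\dots,J\}$. An encoding places category $i$ at a fixed point $\mathbf u_i$ of a Euclidean space, such as a coordinate vector (one-hot), an integer (ordinal) or a point on a semicircle. It enters only through the matrix $D^X=(d^X_{ik})$, where $d^X_{ik}=\|\mathbf u_i-\mathbf u_k\|$. The matrix $D^Y=(d^Y_{jl})$ is defined likewise.

We assume only that $D^X$ and $D^Y$ are symmetric, with nonnegative entries and zero diagonals. Since distance correlation is unaffected by scale, we follow Zhang (2026) in taking the largest entry of each matrix to be 1.

### 2.2 Categorical distance covariance as a quadratic form

Let $\pi=(\pi_{ij})$ be the joint probability table, with marginal probability vectors $p$ and $q$. Let $(X_m,Y_m)$, $1\le m\le n$, be independent copies of $(X,Y)$, where $n\ge4$, and let $\widehat\pi,\widehat p,\widehat q$ be the sample proportions. Write $A_{gh}=d^X_{X_gX_h}$ and $B_{gh}=d^Y_{Y_gY_h}$. By definition,

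$$
\mathrm{dCov}^2(X,Y)=\tau_1-2\tau_2+\tau_3,
$$

where

$$
\begin{aligned}
\tau_1&=E(A_{12}B_{12})=\sum_{i,j,k,l}\pi_{ij}\pi_{kl}\,d^X_{ik}d^Y_{jl},\\
\tau_2&=E(A_{12}B_{13})=\sum_{i,j,k,l}\pi_{ij}\,p_kq_l\,d^X_{ik}d^Y_{jl},\\
\tau_3&=E(A_{12})E(B_{12})=\sum_{i,j,k,l}p_iq_j\,p_kq_l\,d^X_{ik}d^Y_{jl}.
\end{aligned}
$$

Let $t_1,t_2,t_3\in[0,1]$ be the same sums computed from $\widehat\pi$. In the notation of Zhang (2026), $T_r=n^{r+1}t_r$. The MLE and the unbiased estimate are

$$
\begin{aligned}
\widehat{\mathrm{dCov}^2}(X,Y)&=t_1-2t_2+t_3,\\
\widetilde{\mathrm{dCov}^2}(X,Y)&=\frac1{n-3}\left[nt_1-\frac{2n^2}{n-2}\,t_2+\frac{n^3}{(n-1)(n-2)}\,t_3\right].
\end{aligned}
\tag{1}
$$

For the population and for each estimate, set

$$
\mathrm{dVar}^2(X)=\mathrm{dCov}^2(X,X),\qquad
\mathrm{dCor}^2(X,Y)=\frac{\mathrm{dCov}^2(X,Y)}{\sqrt{\mathrm{dVar}^2(X)\,\mathrm{dVar}^2(Y)}}.
$$

We assume that both population distance variances are positive, so that the ratio is defined. An estimated ratio is set to 0 if either estimated variance is not positive.

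Finally, define

$$
\Delta=\pi-pq^T,\qquad \widehat\Delta=\widehat\pi-\widehat p\,\widehat q^{\,T},\qquad F(G)=\mathrm{tr}(G^TD^XGD^Y).
$$

Lemma 1 recasts the two expansions in Lemmas 1 and 3 of Zhang (2026). We derive them directly in 4.1.

**Lemma 1.** *For every $\pi$, we have $\mathrm{dCov}^2(X,Y)=F(\Delta)$, $\widehat{\mathrm{dCov}^2}(X,Y)=F(\widehat\Delta)$, and*

$$
(n-3)\,\widetilde{\mathrm{dCov}^2}(X,Y)=nF(\widehat\Delta)-4t_2+3t_3+O(1/n),
\tag{2}
$$

*where the constant in $O(1/n)$ is absolute.*

In particular, the two estimates differ by $O(1/n)$. The strong law of large numbers gives $t_r\to\tau_r$ almost surely, so both estimates are consistent. The same holds for the distance variances.

### 2.3 Asymptotic distributions

Let $\Sigma^X=\mathrm{diag}(p)-pp^T$ be the multinomial covariance matrix of $X$. The matrix $Q^X$ of Zhang (2026) has entries

$$
Q^X_{ik}=\big(d^X_{ik}-\overline{d^X_i}\big)\sqrt{p_ip_k},\qquad \overline{d^X_i}=\sum_kd^X_{ik}p_k.
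$$

Define $\Sigma^Y$ and $Q^Y$ in the same way from $q$ and $D^Y$. The next lemma supplies the factorization (proof in 4.2).

**Lemma 2.** *There is a real $I\times I$ matrix $L$ such that*

$$
LL^T=\Sigma^X,\qquad L^TD^XL=\mathrm{diag}(\lambda_1,\dots,\lambda_{I-1},0),
$$

*where the diagonal lists the eigenvalues of $Q^X$ with multiplicity. Moreover,*

$$
\sum_i\lambda_i=-E(A_{12}),\qquad \sum_i\lambda_i^2=\mathrm{dVar}^2(X).
\tag{3}
$$

The identities (3) are matrix versions of known trace formulas; see Lemma 5 of Bergsma (2006). We write $M$ and $\mu_1,\dots,\mu_{J-1}$ for the counterparts of $L$ and $\lambda_1,\dots,\lambda_{I-1}$ for $Y$. We can now state the main theorem (proof in 4.3).

**Theorem 1** (Zhang, 2026). *If $X$ and $Y$ are independent, then*

$$
n\,\widetilde{\mathrm{dCor}^2}(X,Y)\xrightarrow{d}
\frac{\sum_{i=1}^{I-1}\sum_{j=1}^{J-1}\lambda_i\mu_j\,(Z_{ij}^2-1)}
{\sqrt{\sum_{i=1}^{I-1}\lambda_i^2\,\sum_{j=1}^{J-1}\mu_j^2}},
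$$

*where the $Z_{ij}$ are independent standard normal variables. The same holds for $n\,\widehat{\mathrm{dCor}^2}(X,Y)$, with $Z_{ij}^2$ in place of $Z_{ij}^2-1$.*

The last assertion is Corollary 1 of Zhang (2026), because the constant $B$ there is $\tau_3$, which equals $\sum_{i,j}\lambda_i\mu_j$ by (3).

We turn to fixed alternatives. With $e_i$ denoting the $i$th coordinate vector, let $\xi=e_X-p$ and $\zeta=e_Y-q$, and put

$$
\psi_{XY}=\xi^TD^X\Delta D^Y\zeta,\qquad
\psi_{XX}=\xi^TD^X\Sigma^XD^X\xi,\qquad
\psi_{YY}=\zeta^TD^Y\Sigma^YD^Y\zeta.
$$

The quadratic form then yields asymptotic normality (proof in 4.4).

**Theorem 2.** *For every fixed $\pi$, both $\sqrt n\,(\widehat{\mathrm{dCor}^2}-\mathrm{dCor}^2)$ and $\sqrt n\,(\widetilde{\mathrm{dCor}^2}-\mathrm{dCor}^2)$ converge in distribution to $N(0,v)$, where*

$$
v=\mathrm{Var}\left[\frac{2\psi_{XY}}{\mathrm{dVar}(X)\,\mathrm{dVar}(Y)}
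-\mathrm{dCor}^2(X,Y)\left(\frac{\psi_{XX}}{\mathrm{dVar}^2(X)}+\frac{\psi_{YY}}{\mathrm{dVar}^2(Y)}\right)\right].
$$

**Remark 1.** The variance printed in Theorem 2 of Zhang (2026) omits the factor 2 and the fluctuation of the denominator, and it is incorrect in general. For example, take $Y=X$ binary, with $p=(1/4,3/4)^T$ and $d^X_{12}=d^Y_{12}=1$. Almost surely, both estimated correlations equal 1 for all large $n$, so the limiting variance is 0. The printed formula gives $D'_{11}=3/8$, $D'_{22}=0$ and $\lambda_1=\mu_1=-3/8$, and hence the variance $4/3$.

### 2.4 Application to high-dimensional feature screening

Consider $n$ independent observations of a response $Y$ and categorical features $X^1,\dots,X^S$, each with its own rescaled distance matrix. Let $\mathcal S_T$ be the set of features that are not independent of $Y$. It is estimated by

$$
\widehat{\mathcal S}(C)=\{X^s:\ \widehat{\mathrm{dCor}^2}(X^s,Y)>C\}.
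$$

Zhang (2026) imposes three conditions. The first, (C1), bounds the number of categories, and we do not need it. The other two are:

- **(C2)** For fixed positive constants $\delta_{min}$ and $\sigma_{min}$, every $X^s\in\mathcal S_T$ satisfies $\mathrm{dCov}^2(X^s,Y)>\delta^2_{min}$. In addition, $\mathrm{dVar}(Y)>\sigma^2_{min}$ and $\mathrm{dVar}(X^s)>\sigma^2_{min}$ for all $s$.
- **(C3)** $\log S=o(n)$.

These two conditions suffice for exact recovery (proof in 4.5).

**Theorem 3.** *Assume (C2) and (C3), and fix any $C\in(0,\delta_{min}^2)$. There is a constant $c>0$, depending only on $C$, $\delta_{min}$ and $\sigma_{min}$, such that for all large $n$,*

$$
P\big[\widehat{\mathcal S}(C)\ne\mathcal S_T\big]\le(4S+2)e^{-cn}.
$$

*Hence $P[\widehat{\mathcal S}(C)=\mathcal S_T]\to1$. The same holds for the bias-corrected estimate. The numbers of categories of the features and of the response may grow arbitrarily with $n$.*

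The proof applies a concentration inequality to the statistic itself instead of to each cell. This idea was used by Gretton et al. (2005) for kernel statistics and by Li et al. (2012) for distance correlation screening.

## 3 Discussion and conclusions

Theorem 1 comes down to two facts. Under independence, $\sqrt n\,\widehat\Delta$ converges to $LZM^T$, where $Z$ has independent standard normal entries. At this limit, $F$ takes the value $\sum_{i,j}\lambda_i\mu_jZ_{ij}^2$.

These facts replace the general kernel limit theorem, the block reduction, the convergence of sample eigenvalues and the rank result used in the original proof. They also avoid the negative type property that a proof by feature maps requires. We never use the signs of the eigenvalues or divide by a probability, so categories of probability zero and categories sharing an encoding need no separate treatment.

Theorems 1 and 2 concern a fixed table. Theorem 3 allows growing tables, but (C2) still restricts them. For instance, a uniform one-hot variable has $\mathrm{dVar}^2(X)=(I-1)/I^2$, which tends to 0. The removal of (C1) is therefore most useful for encodings such as the ordinal and semicircle ones.

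## 4 Appendix

### 4.1 Proof of Lemma 1

Writing out the trace gives

$$
F(\Delta)=\sum_{i,j,k,l}(\pi_{ij}-p_iq_j)(\pi_{kl}-p_kq_l)\,d^X_{ik}d^Y_{jl}=\tau_1-2\tau_2+\tau_3,
$$

since the two cross terms agree by the symmetry of $D^X$ and $D^Y$. The same identity for $\widehat\pi$ reads $F(\widehat\Delta)=t_1-2t_2+t_3$. Equation (2) follows on substituting

$$
\frac{n^2}{n-2}=n+2+O(1/n),\qquad \frac{n^3}{(n-1)(n-2)}=n+3+O(1/n)
$$

into (1). ∎

### 4.2 Proof of Lemma 2

We drop the superscript $X$. Choose an orthogonal matrix $U$ that diagonalizes the symmetric matrix $\Sigma^{1/2}D\Sigma^{1/2}$, and put $L=\Sigma^{1/2}U$. Then $LL^T=\Sigma$, and $\Lambda=L^TDL$ is diagonal. The rows of $\Sigma$ sum to zero, so $L$ is singular and $\Lambda$ has a zero diagonal entry. Order the columns of $U$ so that this entry comes last.

Let $r=(\sqrt{p_1},\dots,\sqrt{p_I})^T$ and $R=\mathrm{diag}(r)$. Then

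$$
Q=RD(R-pr^T),\qquad (R-pr^T)R=\Sigma.
$$

Cyclically permuting square factors does not change the characteristic polynomial of their product. Hence $Q$, $D\Sigma=DLL^T$ and $\Lambda$ have the same eigenvalues.

Since $D$ has zero diagonal,

$$
\mathrm{tr}\,\Lambda=\mathrm{tr}(D\Sigma)=-p^TDp=-E(A_{12}).
$$

For the pair $(X,X)$ the matrix $\Delta$ equals $\Sigma$, so Lemma 1 gives $\mathrm{dVar}^2(X)=\mathrm{tr}(\Sigma D\Sigma D)=\mathrm{tr}(\Lambda^2)$. ∎

### 4.3 Proof of Theorem 1

The vectors $\xi_m=e_{X_m}-p$ and $\zeta_m=e_{Y_m}-q$ have mean zero and covariance matrices $\Sigma^X$ and $\Sigma^Y$. For any $\pi$, expanding the products shows that

$$
\widehat\Delta=\frac1n\sum_{m=1}^n\xi_m\zeta_m^T-(\widehat p-p)(\widehat q-q)^T
=\frac1n\sum_{m=1}^n\xi_m\zeta_m^T+O_P(1/n).
\tag{4}
$$

Under independence, the i.i.d. matrices $\xi_m\zeta_m^T$ have mean zero, and their $(i,j)$ and $(k,l)$ entries have covariance

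$$
\Sigma^X_{ik}\Sigma^Y_{jl}=(LL^T)_{ik}(MM^T)_{jl}.
$$

The Gaussian matrix $LZM^T$ has the same mean and covariances, where $Z$ is an $I\times J$ matrix of independent standard normal variables. By the multivariate central limit theorem, $\sqrt n\,\widehat\Delta\xrightarrow{d}LZM^T$. The continuous mapping theorem and Lemma 2 now give

$$
nF(\widehat\Delta)\xrightarrow{d}F(LZM^T)
=\mathrm{tr}\big[Z^T(L^TD^XL)\,Z\,(M^TD^YM)\big]
=\sum_{i=1}^{I-1}\sum_{j=1}^{J-1}\lambda_i\mu_jZ_{ij}^2.
\tag{5}
$$

By independence and (3), $\tau_2=\tau_3=\sum_{i,j}\lambda_i\mu_j$. Thus $-4t_2+3t_3\to-\sum_{i,j}\lambda_i\mu_j$ almost surely, and (2) yields

$$
(n-3)\,\widetilde{\mathrm{dCov}^2}(X,Y)\xrightarrow{d}\sum_{i=1}^{I-1}\sum_{j=1}^{J-1}\lambda_i\mu_j(Z_{ij}^2-1).
\tag{6}
$$

By consistency and (3), the estimated squared distance variances converge almost surely to the positive numbers $\sum_i\lambda_i^2$ and $\sum_j\mu_j^2$. As $n/(n-3)\to1$, Slutsky's theorem turns (6) and (5) into the two assertions. ∎

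### 4.4 Proof of Theorem 2

We have $E(\xi\zeta^T)=\Delta$, so (4) gives $\widehat\Delta-\Delta=O_P(n^{-1/2})$. Expanding the quadratic form and using (4) again,

$$
\begin{aligned}
F(\widehat\Delta)-F(\Delta)
&=2\,\mathrm{tr}\big[(\widehat\Delta-\Delta)^TD^X\Delta D^Y\big]+F(\widehat\Delta-\Delta)\\
&=\frac2n\sum_{m=1}^n\big[\psi_{XY}(X_m,Y_m)-E\psi_{XY}\big]+O_P(1/n).
\end{aligned}
$$

The pairs $(X,X)$ and $(Y,Y)$ give the same expansion with $\psi_{XX}$ and $\psi_{YY}$. By (2), all three expansions also hold for the unbiased estimates. Apply the central limit theorem to the three jointly, and then the delta method to $\rho=a/\sqrt{bc}$, whose differential is

$$
d\rho=\frac{da}{\sqrt{bc}}-\frac\rho2\left(\frac{db}b+\frac{dc}c\right).
$$

This gives the variance $v$. ∎

### 4.5 Proof of Theorem 3

We use the inequality of McDiarmid (1989): if a function $f$ of $n$ independent variables changes by at most $\gamma$ when any one variable is changed, then

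$$
P(|f-Ef|\ge t)\le2\exp\{-2t^2/(n\gamma^2)\}\qquad\text{for all }t>0.
$$

For any pair of categorical variables,

$$
\widehat{\mathrm{dCov}^2}=\frac1{n^4}\sum_{g,h,u,w=1}^nA_{gh}(B_{gh}-2B_{gu}+B_{uw}).
$$

Every summand lies in $[-2,2]$. Those with four distinct indices have mean $\mathrm{dCov}^2$, and at most $6n^3$ summands remain, so the bias is at most $24/n$ in absolute value. Each observation occurs in at most $4n^3$ summands, so we may take $\gamma=16/n$. For $\epsilon>0$ and $n$ sufficiently large in terms of $\epsilon$ alone, taking $t=\epsilon/2$ gives

$$
P\big(|\widehat{\mathrm{dCov}^2}-\mathrm{dCov}^2|>\epsilon\big)\le2e^{-n\epsilon^2/512}.
\tag{7}
$$

The unbiased estimate differs from the MLE by $O(1/n)$ with an absolute constant, so the same argument gives (7) for it too.

Since $0<C<\delta^2_{min}$, we can choose $\epsilon\in(0,\sigma_{min}^4)$ with

$$
\frac{\epsilon}{\sigma^4_{min}-\epsilon}<C<\frac{\delta^2_{min}-\epsilon}{1+\epsilon}.
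\tag{8}
$$

Apply (7) to the $2S+1$ pairs $(X^s,Y)$, $(X^s,X^s)$ and $(Y,Y)$. Outside an event of probability at most $(4S+2)e^{-n\epsilon^2/512}$, all these estimates lie within $\epsilon$ of their targets.

Every squared distance variance is at most 1. Indeed, for a pair $(X,X)$,

$$
\tau_2=\sum_ip_i\big(\overline{d^X_i}\big)^2\ge\Big(\sum_ip_i\overline{d^X_i}\Big)^2=\tau_3,
$$

so $\mathrm{dVar}^2(X)\le\tau_1\le1$. Outside the exceptional event, (C2) therefore places the denominator of every estimated squared correlation in $[\sigma^4_{min}-\epsilon,\,1+\epsilon]$.

A feature independent of $Y$ has $\mathrm{dCov}^2=F(0)=0$, so its estimated squared correlation is at most the left side of (8). For a feature in $\mathcal S_T$, it is at least the right side. Hence $\widehat{\mathcal S}(C)=\mathcal S_T$ outside the exceptional event. This proves the bound with $c=\epsilon^2/512$, and by (C3) the bound tends to zero. ∎

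## References

Bergsma, W. P. (2006). A new correlation coefficient, its orthogonal decomposition and associated tests of independence. arXiv:math/0604627.

Berrett, T. B. & Samworth, R. J. (2021). USP: an independence test that improves on Pearson's chi-squared and the G-test. *Proceedings of the Royal Society A*, 477, 20210549.

Castro-Prado, F., González-Manteiga, W., Costas, J., Facal, F. & Edelmann, D. (2024). Tests for categorical data beyond Pearson: a distance covariance and energy distance approach. arXiv:2403.12711.

Cléroux, R. & Ducharme, G. R. (1989). Vector correlation for elliptical distributions. *Communications in Statistics: Theory and Methods*, 18, 1441–1454.

Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Edelmann, D. & Goeman, J. (2022). A regression perspective on generalized distance covariance and the Hilbert–Schmidt independence criterion. *Statistical Science*, 37, 562–579.

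Gretton, A., Bousquet, O., Smola, A. & Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, 63–77. Springer.

Li, R., Zhong, W. & Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, 107, 1129–1139.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability*, 41, 3284–3305.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Shen, C., Panda, S. & Vogelstein, J. T. (2022). The chi-square test of distance correlation. *Journal of Computational and Graphical Statistics*, 31, 254–262.

Székely, G. J., Rizzo, M. L. & Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2769–2794.

Zhang, Qingyang (2019). Independence test for large sparse contingency tables based on distance correlation. *Statistics and Probability Letters*, 148, 17–22.

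Zhang, Qingyang (2025). On the properties of distance covariance for categorical data: robustness, sure screening, and approximate null distributions. arXiv:2403.17882.

Zhang, Qingyang (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.

Zhang, Qinyi, Filippi, S., Gretton, A. & Sejdinovic, D. (2018). Large-scale kernel methods for independence testing. *Statistics and Computing*, 28, 113–130.
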